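# Decoding Multilevel Network Alignments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The multilevel alignment algorithm MOANA stores its scores as a sparse matrix between two multiresolution bases, keeps the top $K$ coefficients per row and column, and matches nodes greedily after interpolation. The interpolated matrix can have $\Theta(n^2)$ nonzeros, so its linear-time analysis does not deliver the matching. We study the cost of *decoding* that matching, with polylogarithmically many levels.

For MOANA's rotations of order two, we give an $\tilde O(nK)$-time algorithm. For $K=O(\sqrt n)$, we prove that $\Omega(nK)$ score comparisons are necessary, even on sparse networks that are coarsened without error. The OMv conjecture gives the same exponent for unrestricted online decoders. For rotations of order three, decoding requires $n^{2-o(1)}$ time under the Orthogonal Vectors conjecture, already for $K=\log n$. We also show that top-$K$ truncation can reduce the accuracy from 1 to $O(K/n)$.

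**KEYWORDS:** Network alignment; multiresolution; greedy matching; lower bounds

## 1 INTRODUCTION

Soft network alignment scores every pair of nodes drawn from two networks [17, 18]. To avoid these $n^2$ scores, Zhang, Tong, Maciejewski and Eliassi-Rad [19] proposed MOANA. It coarsens both networks by multiresolution matrix factorization (MMF), solves the alignment equation in the new bases, and interpolates back. They prove that orthogonal interpolation is lossless and state a linear complexity bound. Their experiments obtain the node correspondence by greedy matching.

Three questions remain. First (*feasibility*), can the matching be found quickly? Explicit interpolation can take quadratic space, contrary to Theorem 2 of [19] (see Section 4.1). Second (*losslessness*), what does top-$K$ truncation lose, and what does avoiding it cost? Third (*generality*), can the method use the more expressive higher-order rotations of MMF?

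Our contributions are as follows.

- **Algorithms.** For order two, we decode in $\tilde O(nK)$ time (Theorem 1). If the coarsening diagonalizes both networks and the prior has $O(n)$ entries, lossless decoding takes $\tilde O(n^{3/2})$ time.
- **Limits at order two.** Up to logarithmic factors, both bounds are optimal for comparison-based algorithms, the first for $K=O(\sqrt n)$ (Theorem 4). Under OMv, the exponents are also optimal for unrestricted online algorithms (Theorem 5). On the hard networks, a maximum-weight matching can be found to inverse-polynomial error in almost-linear time (Theorem 2). Truncation can leave only $3K+1$ nodes correct (Theorem 3).
- **Limit at order three.** Under the Orthogonal Vectors conjecture, the quadratic barrier returns. This holds with $O(n)$ edges, exact coarsening, and a core and prior of size at most $\log n$ (Theorem 6).

Our hard instances come with exact factorizations, which the decoder receives for free. We analyze neither the heuristic that chooses the rotations nor the extra fixed-point iteration used in the experiments of [19].

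## 2 PROBLEM DEFINITION

Table 1 lists the notation. Both networks are undirected and weighted, have $n$ nodes, and may have self-loops. We fix a rational $\alpha\in(0,1)$. The notation $\tilde O$ hides polynomial factors in $L$ and $\log n$.

**Table 1: Symbols and Notations**

| Symbols | Definition |
|---|---|
| $A,B$ | symmetrically normalized adjacency matrices |
| $H,\ m_H$ | prior matrix and its number of nonzeros |
| $P,Q,\ L$ | orthogonal coarsenings of $A,B$, and number of levels |
| $W,\ S=Q^TWP$ | coarse coefficients and node-level scores |

### 2.1 Decoding Problem

The *exact alignment* [18, 19] is the unique solution of

$$S=\alpha BSA+(1-\alpha)H. \tag{1}$$

A *greedy matching* repeatedly takes a largest entry whose row and column are unused, with ties broken arbitrarily.

We call $W$ *$K$-sparse* if $W=W'+W''$, where $W'$ has at most $K$ nonzeros per row and $W''$ has at most $K$ per column. Top-$K$ truncation produces such a matrix, even if it keeps every entry that is among the $K$ largest in absolute value in its row *or* its column.

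**Problem 1. ALIGNMENT DECODING.**

**Given:** $P$ and $Q$ as lists of rotations, and a $K$-sparse matrix $W=W'+W''$.

**Output:** a greedy matching of $S=Q^TWP$.

In the *online* version, we must support two operations: delete a node, and report a best remaining partner of a node.

### 2.2 Preliminaries #1: MMF

**Definition 1. *Factorization of order $k$* [10, 11].** Initially all coordinates are active. Each of $L-1$ levels chooses disjoint $k$-sets of active coordinates, applies an orthogonal matrix to each, and retires one coordinate from each. Let $P$ be the product of the levels. The coordinates that remain active form the *core*.

The factorization is *exact* for $A$ if all nonzero off-diagonal entries of $PAP^T$ lie in the core block. It *diagonalizes* $A$ if $PAP^T$ is diagonal. MOANA uses $k=2$.

### 2.3 Preliminaries #2: Hardness Assumptions

We count operations on a real RAM with square roots, and assume the following conjectures in that model where indicated.

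The *OMv conjecture* [8] concerns multiplying an $s\times s$ Boolean matrix by $s$ vectors that arrive one at a time. It says that no bounded-error algorithm does this in $O(s^{3-\epsilon})$ time.

The *Orthogonal Vectors (OV) conjecture* says that for each $\epsilon>0$ there is a $c$ such that detecting an orthogonal pair between two sets of $N$ vectors in $\{0,1\}^{c\log N}$ is impossible in $O(N^{2-\epsilon})$ time. We use it through a theorem of Chen [3]. Under OV, finding the maximum inner product between two sets of $N$ integer vectors requires $N^{2-o(1)}$ time, even in dimension $2^{O(\log^*N)}$ with $O(\log N)$-bit entries.

## 3 DECODING AT ORDER TWO

Throughout this section, $P$ and $Q$ have order two.

### 3.1 Structure of the Scores

**Lemma 1. *Interval structure.*** In $O(n)$ time we can find an ordering of the nodes and a vector $q$ without zeros such that $Q(u,x)=q_xf_u(x)$, where each $f_u$ is a linear combination of the indicators of at most two disjoint intervals. Each column of $Q$ has at most $L$ nonzeros.

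*Proof.* Apply the rotations in order, starting from the identity. The active rows always have disjoint supports, which we call clusters.

A $2\times2$ orthogonal matrix without zeros merges two clusters, and both resulting rows are proportional to the old rows on each part. A $2\times2$ orthogonal matrix with a zero only retires an old row, up to sign. Call that row final, and also call the rows of the core final.

The supports of the final rows partition the nodes. Let $q$ be the sum of these rows. Every row that is ever active is proportional to $q$ on its cluster. The clusters form a forest, so a depth-first ordering makes them intervals, and one top-down pass computes all coefficients. Each node belongs to at most one retired row per level and at most one core row. □

Write likewise $P(v,a)=p_ag_v(a)$. Then

$$S(x,a)=q_xp_aF(x,a),\qquad F(x,a)=\sum_{u,v}W(u,v)f_u(x)g_v(a). \tag{2}$$

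### 3.2 Greedy Decoding Algorithm

A decoder is *comparison-based* if it knows $P$, $Q$ and the positions where $W',W''$ may be nonzero, and learns about values only by comparing two entries of $S$ or two entries of $F$. Sorting all the scores is one such decoder.

**Theorem 1. *Greedy decoding.*** For order two, a deterministic comparison-based algorithm solves Problem 1 in $O(nKL\log^5n)$ time. After that much preprocessing, each online operation takes $O(KL\log^5n)$ time.

*Proof.* The algorithm has three phases.

**A - Partition into additive blocks.** Let $R_x(a)$ and $C_a(x)$ be the contributions of $W'$ and $W''$ to $F(x,a)$. For fixed $x$, at most $L$ of the values $f_u(x)$ are nonzero, and each corresponding row of $W'$ has at most $K$ entries. So $R_x$ is a step function with $O(KL)$ pieces, determined by the given positions. Cut each piece into $O(\log n)$ dyadic intervals, and do the same for each $C_a$.

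For dyadic intervals $I,J$, put

$$\mathcal X_{IJ}=\{x\in I: J\text{ is a piece of }R_x\},\qquad \mathcal Y_{IJ}=\{a\in J: I\text{ is a piece of }C_a\}.$$

Each pair $(x,a)$ lies in exactly one block $\mathcal X_{IJ}\times\mathcal Y_{IJ}$, because $J$ must be the piece of $R_x$ containing $a$, and $I$ the piece of $C_a$ containing $x$. Each node belongs to $O(KL\log^2n)$ of these sets, which we list directly. Within a block,

$$S(x,a)=q_xp_a(\sigma_x+\tau_a),$$

where $\sigma_x$ is the value of $R_x$ on $J$ and $\tau_a$ is the value of $C_a$ on $I$.

**B - Best partners.** Consider the rows of a block with $q_x>0$. The other rows are handled by negating $p$. Sort the rows by $\sigma_x$, which compares entries of $F$ in one column. Build a balanced binary tree on the columns, sorted by $p_a$.

At an internal vertex, each child defines the upper envelope of its remaining lines $\sigma\mapsto p_a(\sigma+\tau_a)$. Every slope on the right is at least every slope on the left, so the right envelope minus the left is nondecreasing. Hence the rows that prefer the right child form a suffix. We store its starting position. If one child is empty, all rows prefer the other.

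A row finds its best column by descending the tree in $O(\log n)$ time. A suffix is computed by binary search in $O(\log^2n)$ time, comparing entries of $S$. A deletion recomputes $O(\log n)$ suffixes from the bottom up. We keep a second structure with rows and columns exchanged. Visiting all blocks of a node gives the stated online bounds.

**C - Matching.** Maintain a stack, pushing any remaining node when it is empty. Let $z$ be the top node and $y$ a best remaining partner of $z$. If $z$ is alone, or scores strictly higher with $y$ than with the node below it, push $y$. Otherwise match the top two nodes, pop them, and delete them.

Scores strictly increase up the stack, and each stacked node has a best partner directly above it. So no node is pushed twice, and there are $O(n)$ operations. Each matched pair consists of mutual best partners at the time of matching.

For any pair $(x,a)$, whichever endpoint is matched first therefore receives a score of at least $S(x,a)$. Listing the matched pairs by decreasing score thus gives a valid greedy run. □

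### 3.3 Algorithm Analysis without Truncation

**Corollary 1. *Lossless decoding.*** If $P$ and $Q$ diagonalize $A$ and $B$, then $W$ for the exact alignment has at most $L^2m_H$ nonzeros, and a greedy matching can be computed in $\tilde O(n\sqrt{m_H})$ time.

*Proof.* Let $\mu_u$ and $\lambda_v$ be the eigenvalues of $B$ and $A$. Eq. (1) gives

$$W(u,v)=\frac{1-\alpha}{1-\alpha\mu_u\lambda_v}\,(QHP^T)(u,v).$$

By Lemma 1, each entry of $H$ contributes to at most $L^2$ coefficients, as in Lemma 2 of [19]. Put $K=\lceil L\sqrt{m_H}\rceil$. At most $K$ rows have more than $K$ such positions. Place those rows in $W''$ and the others in $W'$, and apply Theorem 1. □

Optimizing the total score can be cheaper than following the greedy rule. Let $D$ be the number of distinct pairs $(q_x,p_a)$.

**Theorem 2. *Maximum-weight decoding.*** Suppose that all $|W(u,v)|$, $1/|q_x|$ and $1/|p_a|$ are polynomially bounded. For every constant $c$, a perfect matching within $n^{-c}$ of the maximum weight can be found with high probability in time $((n+\mathrm{nnz}(W))D)^{1+o(1)}$.

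*Proof.* By Eq. (2), $F$ is a weighted sum of at most $4\,\mathrm{nnz}(W)$ rectangle indicators. Sweep through the rows while maintaining a segment tree on the columns. Each rectangle causes two range additions, and each addition changes tags at $O(\log n)$ vertices. Copy those vertices and their ancestors instead of overwriting them.

This gives an acyclic graph with $O(n+\mathrm{nnz}(W)\log n)$ arcs. From the root current at row $x$ there is exactly one path to a copy of leaf $a$, and its tags sum to $F(x,a)$.

For each pair of values $(q,p)$, make one copy of this graph with its tags multiplied by $qp$. Connect each row with $q_x=q$ to its root. Connect the copies of leaf $a$ to column $a$ whenever $p_a=p$. An arc costs minus the tag of its head, or zero if its head is a column.

Give rows unit supply, columns unit demand, and arcs capacity $n$. Integral flows decompose into perfect matchings whose weight is minus the cost, and every perfect matching arises this way. Round the costs to multiples of $n^{-c-2}$. Paths have length $O(\log n)$, so the total error is $o(n^{-c})$. Finally, minimum-cost flow with $m$ arcs and polynomially bounded integer data takes $m^{1+o(1)}$ time with high probability [4]. □

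*Remarks.* If $S\ge0$, round $|q_x|$ and $|p_a|$ down to powers of $1+\epsilon/2$ while keeping $F$ fixed. This loses a factor of at most $1-\epsilon$ in weight and makes $D=\tilde O(\epsilon^{-2})$.

## 4 LOWER BOUNDS

### 4.1 The Cost of Truncation

Consider a weighted star. Its normalized adjacency matrix is $e\phi^T+\phi e^T$, where $e$ indicates the center and $\phi$ is the unit vector proportional to the square roots of the leaf weights. Merge the leaves along a balanced tree, keeping the restrictions of $\phi$, and then rotate $e,\phi$ into $(e\pm\phi)/\sqrt2$. This diagonalizes the star at order two with $L=O(\log n)$.

A prior entry $\mu$ between the centers of two stars produces the exact alignment

$$\frac{\mu}{1+\alpha}\,(ee'^T+\alpha\,\phi\phi'^T). \tag{3}$$

It has four coarse coefficients. The two with equal signs are $\mu/2$, and the other two are positive and smaller. Even after truncation to $K=1$, the interpolated matrix is $\frac\mu2(ee'^T+\phi\phi'^T)$. Thus a single prior entry can make explicit interpolation quadratic.

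**Theorem 3. *Truncation loss.*** For all $r,K\ge1$, there are two isomorphic forests on $n=r(K+1)+2K$ nodes, diagonalized at order two, and a nonnegative prior with $m_H\le2n$, with the following properties. Greedy matching on the exact alignment recovers the planted isomorphism on every node. After top-$K$ truncation, with any fixed tie-breaking rules, it recovers at most $3K+1$ nodes.

*Proof.* Take $r$ copies of a star with $K$ leaves of distinct weights, which we call large stars. Add $K$ small stars with one leaf each. The planted isomorphism permutes the large stars by $\pi$ and fixes the small ones. The prior is supported on centers. It equals 3 between corresponding small stars, 2 between every small and large star in either order, and 1 between corresponding large stars.

By Eq. (3), centers and leaves form separate matching problems. In both, greedy first matches the small stars correctly. The remaining positive scores join corresponding large stars. Their leaves are matched in order of weight, which is correct.

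Each nonzero row or column of $W$ belonging to a large star contains $K$ entries equal to 1. All coefficients between large stars are at most $1/2$, so truncation removes them. The output is then independent of $\pi$. For uniformly random $\pi$, each of the $r(K+1)$ nodes in large stars is correct with probability at most $1/r$. So some $\pi$ has at most $2K+(K+1)$ correct nodes. □

The error bound in Theorem 1 of [19] is zero here, because its proof does not account for truncation.

### 4.2 The Factor $K$ Is Necessary

Let $G_{r,s}$ have a root and $r$ groups. Group $i$ consists of a hub and leaves $(i,k)$ for $1\le k\le s$. We call $k$ the *class* of the leaf. The edge weights are as follows.

- Each leaf has a self-loop, an edge to its hub, and an edge to the root, all of weight 1.
- Each hub has a self-loop and an edge to the root, both of weight $s$.
- The root has a self-loop of weight $4rs$.

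The degrees are $3$, $3s$ and $6rs$. There are $n=rs+r+1$ nodes and $O(n)$ edges. We align $G_{r,s}$ with itself and assume $s\ge r>36/\alpha^2$.

**Lemma 2. *Realization.*** The network $G_{r,s}$ is diagonalized at order two with $L=O(\log n)$ and $D=9$. Moreover, let $M$ be any $r\times r$ matrix, and let $t,b$ be any functions on the leaves. In $O(n)$ time we can construct a nonnegative prior with $m_H\le3n$ such that:

1. $W$ is $(2r+1)$-sparse, with permitted positions independent of $M,t,b$.
2. For leaves $x$ in group $i$ and $a$ in group $j$, we have $S(x,a)=\mathrm{const}+3(M_{ij}+t_x+b_a)$.
3. Every greedy run matches the two roots first, then hubs to hubs, and then the leaves.

*Proof.* See Appendix A. □

**Theorem 4. *Comparison lower bound.*** For even $s$, every comparison-based decoder that succeeds with probability at least $2/3$ on all instances of Lemma 2 makes at least $sr(r-1)/24$ comparisons in expectation on one of them. With $K=2r+1$ this is $\Omega(nK)$, and for $r=s$ it is $\Omega(n^{3/2})$.

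*Proof.* See Appendix B. □

The next theorem places no restriction on how the algorithm uses the numbers.

**Theorem 5. *Unrestricted decoders.*** The following hold already on the instances of Lemma 2.

(a) Fix $\gamma\in(0,1/2]$ and $\epsilon\in(0,1)$. Under OMv, for $K=\Theta(n^\gamma)$, no online decoder performs preprocessing and $O(n)$ operations in total time $O(nK^{1-\epsilon})$.

(b) If Problem 1 is solvable in $O(n^\theta)$ time for $K=\Theta(\sqrt n)$, where $\theta\ge1$, then a maximum-weight triangle in a complete tripartite graph with $r$ vertices per part can be found in $\tilde O(r^{2\theta})$ time.

*Proof.* (a) Cut an $s\times s$ OMv matrix into $r\times r$ blocks, with $r=\lceil s^{\gamma/(1-\gamma)}\rceil$. For each block $M$, use Lemma 2 with $t=0$ and $b_{(j,k)}=-2k$. Compute $W$ in $\tilde O(n)$ time as in Corollary 1, and delete the root and hub columns.

Let $v$ be the relevant part of the $k$-th vector. Delete the columns $(j,k)$ with $v_j=0$. If $v\ne0$, ask for a best partner of row $(i,1)$ for each $i$. The answer $(j,k)$ has class $k$, and $M_{ij}=1$ exactly when $(Mv)_i=1$. Then delete the rest of class $k$.

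Each block uses $O(n)$ operations. With logarithmically many repetitions to reduce error, the total time is $\tilde O((s/r)^2\cdot rs\cdot r^{1-\epsilon})=\tilde O(s^3/r^\epsilon)$. This contradicts OMv.

(b) Let the edge weights be $M_{ij},M'_{ik},M''_{jk}\in[0,U]$. Take $s=r$ and

$$t_{(i,k)}=M'_{ik}-4Uk,\qquad b_{(j,k)}=M''_{jk}-4Uk.$$

Every pair within the lowest remaining class outscores every other remaining pair of leaves. So greedy matches the classes one after another. Its first pair in class $k$ identifies a heaviest triangle through vertex $k$. □

### 4.3 Rotations of Order Three

A rotation of order three can combine two useful coordinates, keep both, and retire a third that is already finished. This is enough to restore the quadratic barrier.

**Theorem 6. *Quadratic barrier.*** Under OV, Problem 1 at order three requires $n^{2-o(1)}$ time. This holds even when:

- the networks have $O(n)$ edges and both factorizations are exact;
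- every level retires $\lfloor m/3\rfloor$ of its $m$ active coordinates, so $L=O(\log n)$;
- $S$ is the exact alignment for a nonnegative prior with $m_H\le\log n$;
- $W$ is supported on a core of size at most $\log n$, so truncation to $K=\log n$ is lossless.

*Proof.* Take two sets of $N$ integer vectors in dimension $d=2^{O(\log^*N)}$, as in Section 2.3. Let the integer $U$ exceed the absolute value of every entry. Put $\rho=2d$ and $n=3^\rho N$, and note that $3^{\rho+1}=o(\log N)$.

**A - Networks.** Each set gives one network. It has $N$ vector nodes and $\rho$ terminals $(e,\pm)$ for $1\le e\le d$. Join vector $u$ to terminal $(e,\pm)$ with weight $U\pm u_e$. Fill up to $n$ nodes with isolated nodes carrying self-loops. There are $O(n)$ edges, and every vector node has degree $\rho U$.

Let $X$ and $Y$ be the vector-by-terminal blocks of $B$ and $A$. Let $g$ and $g'$ list the square roots of the terminal degrees in these networks. Direct substitution gives $X^TXg=g$ and $Y^TYg'=g'$.

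**B - Prior.** Set $c=1/(1-\alpha^2)$ and $Z=c\,gg'^T+\mathrm{diag}(g_yg'_y)$. Define $S$ to be $Z$ on pairs of terminals, $\alpha XZY^T$ on pairs of vector nodes, and zero elsewhere. Then $S-\alpha BSA$ is supported on pairs of terminals. There it equals

$$Z-\alpha^2X^TXZY^TY\ \ge\ \big(c-\alpha^2(c+1)\big)gg'^T\ \ge\ 0$$

entrywise, because $X,Y\ge0$ and $c\,gg'^T\le Z\le(c+1)gg'^T$. So $S$ solves Eq. (1) for a nonnegative prior with at most $\rho^2$ entries.

For vector nodes $u,v$,

$$S(u,v)=\frac{\alpha}{\rho U}\Big(c\rho^2U^2+\rho U^2+2\langle u,v\rangle\Big)>0.$$

Vector nodes have score zero with all other nodes. Hence the first greedy pair containing a vector node has maximum inner product.

**C - Factorization.** We treat $B$, since $A$ is handled identically. Only vector coordinates are rotated nontrivially, so each rotation acts on the rows of $X$.

Call a coordinate *finished* if it is an isolated node or its current row of $X$ is zero. Its row in the rotated matrix has no off-diagonal entries, so retiring it preserves exactness. All other coordinates, including the terminals, are *live*. Give a live vector coordinate potential $3^{-j}$ if its row has exactly $j$ leading zeros, where $0\le j<\rho$. The total potential $\Phi$ starts at $N$.

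At each level, pair up live vector coordinates with equal $j$, leaving at most one unpaired for each $j$. A Givens rotation gives one member of each pair another leading zero. This multiplies the pair's potential by at most $2/3$. The unpaired coordinates have total potential at most $3/2$, so the new potential is at most $\frac23\Phi+\frac12$. After $l$ levels,

$$\Phi\le N(2/3)^l+3/2.$$

At that point $m\ge n(2/3)^l$ coordinates are active. The number of live ones is at most

$$3^{\rho-1}\Phi+\rho\le m/3+3^\rho.$$

While $m\ge3^{\rho+1}$, this is at most $2m/3$. So there are at least $\lfloor m/3\rfloor$ finished coordinates and at most $\lfloor m/3\rfloor$ pairs.

Form $\lfloor m/3\rfloor$ triples, each with one finished coordinate to be retired. Place each pair in its own triple, and fill the other triples arbitrarily. Apply the Givens rotations to the pairs and the identity elsewhere. This is a level of the required form. Stop when $m<3^{\rho+1}$.

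Each retired row of $Q$ is an isolated coordinate or a left null vector of $X$, so it annihilates $S$. The same holds for $P$ on the right. Thus $W$ is supported on the core, where it is computed from $Z$ and the rotated $X,Y$.

The construction takes $\tilde O(N)$ time, and $n\le N\log N$. An $O(n^{2-\epsilon})$-time decoder would therefore contradict Chen's theorem. □

## 5 RELATED WORK

**Network Alignment.** IsoRank [17] and FINAL [18] supply the scores and the greedy rounding used by MOANA [19]. CAPER [20] is a later multilevel method that maintains a sparse matching matrix throughout. Nassar and Gleich [13] decode a different implicit representation, a sum of $k$ nonnegative rank-one matrices, within a factor $1/k$ of the maximum weight. We know of no earlier subquadratic exact decoder, or decoding lower bound, for MMF representations.

**Implicit Matching.** Our algorithms adapt known tools. Additive blocks resemble the trellises of Overmars and Yap [15], and charging coefficients to one endpoint follows Chiba and Nishizeki [5]. Phase B is a discrete version of dynamic convex hulls [14], and Phase C is the nearest-neighbor chain as used in [7]. Theorem 2 uses path copying [6], and Cabello et al. [2] previously combined compressed bipartite graphs with fast flow algorithms.

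**Lower Bounds.** Theorem 4 adapts the path-comparison adversary of Karger, Koller and Phillips [9]. The closest predecessor of Theorem 6 is the hardness of stable matching with inner-product preferences, due to Moeller, Paturi and Schneider [12]. The low-dimensional hardness we use is Chen's [3], recently extended to superconstant dimension by Saha, Xu and Ye [16]. Our contribution there is its realization by exact order-three coarsening of sparse networks.

## 6 CONCLUSION

MOANA's linear-time goal is attainable up to polylogarithmic factors at order two, when $K$ and $L$ are polylogarithmic. Under OV, it fails at order three. For diagonalized networks with $O(n)$ prior entries, lossless greedy decoding takes $\tilde\Theta(n^{3/2})$ comparisons in the worst case.

We have not determined the lossless exponent for unrestricted *offline* algorithms. Theorem 5(b) shows that almost-linear time would give an almost-quadratic algorithm for maximum-weight triangle. It does not give the exponent $3/2$, since that problem is now known to be truly subcubic [1].

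## A PROOF OF LEMMA 2

Let $\Delta$ be the degree matrix and $T$ the random-walk matrix of $G_{r,s}$, so that $A=B=\Delta^{1/2}T\Delta^{-1/2}$. From a non-root node, one step reaches a leaf of the same group, the hub of that group, or the root, each with probability $1/3$. A leaf can reach no leaf other than itself.

**Factorization.** Merge the leaves of each group along a balanced tree, then merge in the hub. Merge the groups along a balanced tree, then merge in the root. At each merge, keep the normalized restriction of $\Delta^{1/2}\mathbf 1$.

Each retired row is $\Delta^{1/2}f$, where $f$ is constant on each of the two merged parts, zero elsewhere, and has degree-weighted mean zero. In the four stages, respectively,

$$Tf=\tfrac13f,\qquad Tf=0,\qquad Tf=\tfrac23f,\qquad Tf=\tfrac13f.$$

The last row has eigenvalue 1, so the network is diagonalized. After rescaling, $p=q=\Delta^{1/2}\mathbf1$, which gives $D=9$. All but $2r+1$ rows are supported on leaves.

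**Prior.** With $S=\Delta^{1/2}F\Delta^{1/2}$, Eq. (1) holds for

$$H=\tfrac1{1-\alpha}\,\Delta^{1/2}(F-\alpha TFT^T)\Delta^{1/2}. \tag{4}$$

A pair of nodes has one of nine types, according to whether each member is a leaf, a hub or the root. Call it *free* if it contains the root or consists of two hubs. There are six free types and at most $r^2+2n\le3n$ free pairs. We choose $F=CF_0+F'$ so that $H$ is supported on free pairs.

Extend $t$ and $b$ to hubs by taking the mean over the group's leaves. For non-root $x,a$ in groups $i,j$, put $E(x,a)=M_{ij}+t_x+b_a$. Let $t^\circ_x=t_x-t_{\mathrm{hub}(x)}$ on leaves and $t^\circ_x=0$ elsewhere, and define $b^\circ$ likewise. Set

$$F'(x,a)=\begin{cases}E(x,a)&\text{if the pair is not free},\\ (9/\alpha-3)\,E(x,a)&\text{if both are hubs},\\ (9/\alpha-2)(t^\circ_x+b^\circ_a)&\text{if either is the root}.\end{cases} \tag{5}$$

Equivalently, $F'=F_1+t^\circ w^T+w\,b^{\circ T}$. Here $w$ is $9/\alpha-2$ at the root and 1 elsewhere. The matrix $F_1$ vanishes on pairs containing the root. On groups $i,j$ it equals $E_{ij}:=E(\mathrm{hub}_i,\mathrm{hub}_j)$, except that the hub pair has the extra factor $9/\alpha-3$.

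At a non-free pair,

$$\alpha(TF_1T^T)(x,a)=\tfrac\alpha9\,(3+9/\alpha-3)\,E_{ij}=F_1(x,a).$$

Also $Tt^\circ=t^\circ/3$, $Tb^\circ=b^\circ/3$, and $Tw=3/\alpha$ away from the root. Hence $F'=\alpha TF'T^T$ at all non-free pairs.

Next give $F_0$ any value in $[1,2-\alpha]$ on each free type, and let $\Sigma$ be the sum of these six values. On the other three types, give it the value $f=\alpha\Sigma/(9-3\alpha)$, which lies in $[2\alpha/3,1]$. Since $f=\frac\alpha9(3f+\Sigma)$, the matrix $F_0-\alpha TF_0T^T$ vanishes at non-free pairs. At free pairs it is at least $1-\alpha(2-\alpha)=(1-\alpha)^2$.

Take any $C>6\max|F'|/(\alpha(1-\alpha)^2)$. Then the prior (4) is nonnegative and supported on free pairs, and $\alpha C/2\le F\le3C$.

**The three properties.** Since $H$ vanishes on pairs of leaves, the formula in Corollary 1 confines $W$ to $2r+1$ fixed rows and $2r+1$ fixed columns. This proves (1), and Eq. (5) gives (2). Entries of $F$ differ by a factor of at most $6/\alpha$, whereas $q_{\rm root}/q_{\rm hub}=\sqrt{2r}$ and $q_{\rm hub}/q_{\rm leaf}=\sqrt s$ both exceed $6/\alpha$. This proves (3). □

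## B PROOF OF THEOREM 4

Let $z=10s$. The *base instance* is

$$M_{ij}=-z^3i-2zj,\qquad t_{(i,k)}=-z^5k,\qquad b_{(j,k)}=-z^4k+(-1)^kzj.$$

For each triple with $i^*<j^*$ and $k^*$ even, define a *variant* by two changes. Replace $M_{i^*j}$ by $-z^3i^*-(z+1)j$ for all $j$, and add $r$ to $b_{(j^*,k^*)}$.

The *special entries* of this variant are those in column $(j^*,k^*)$ whose row belongs to group $i^*$. There are $sr(r-1)/4$ variants, and their sets of special entries are disjoint. We show that only a comparison involving a special entry distinguishes a variant from the base.

**Pairs without the root.** Assign hubs the half-integer class $\bar k=(s+1)/2$. For a row of class $k$ in group $i$ and a column of class $k'$ in group $j$, the base has

$$E=-z^5k-z^4k'-z^3i-\beta j,$$

where $\beta=z,\ 3z,\ 2z$ for even, odd and hub columns, respectively. So $E$ decreases in the lexicographic order of $(k,k',i,j)$.

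In the variant, the three values of $\beta$ in group $i^*$ become $1,\ 2z+1,\ z+1$. This preserves the order. The addition of $r$ to one column, and of $r/s$ to its hub, can change the order only where $\beta=1$. The affected entries are exactly the special ones.

**Pairs with the root.** Entries in the root column do not change, and neither do those joining the root row to a hub. For leaf columns in the root row, the base values $b^\circ_{(j,k)}=-z^4(k-\bar k)+(-1)^kzj$ differ pairwise by at least $z$. Each changes by at most $r$, so their order is preserved.

**Different types.** The coefficient of $C$ in an entry of $F$ or $S$ depends only on its type. Choose the six free values of $F_0$ so that, in each matrix, the coefficient of every free type differs from those of all other types. This excludes only finitely many hyperplanes, since $f$ depends on all six values.

Use the same sufficiently large $C$ in all instances. A comparison between entries with different coefficients of $C$ then has the same outcome in every instance. Any other comparison across types involves two non-free types and reduces to comparing values of $E$, which was treated above.

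**Counting.** By Lemma 2(3) and the lexicographic order, greedy matches every leaf to itself in the base. In the variant, it makes the same choices until it reaches row $(i^*,k^*)$. That row takes column $(j^*,k^*)$, which is still unused and satisfies $r-j^*>-i^*$.

Run the decoder on the base and on a variant with the same random bits. The runs agree unless the base run compares a special entry. No output is correct for both instances, so this happens with probability at least $1/3$. Each comparison involves special entries of at most two variants. The expected number of comparisons on the base is therefore at least

$$\frac12\cdot\frac13\cdot\frac{sr(r-1)}4=\frac{sr(r-1)}{24}.\qquad\square$$
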